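\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}
\title{Scheduling Requested Two-Game Trips:\\ A Deterministic PTAS for Asymmetric Metric TTP-2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TTP-2 asks for a double round-robin tournament of $n$ teams with minimum total travel, in which no team has three consecutive home games or three consecutive away games.
The known $(1+O(1/n))$-approximation algorithms need one symmetric metric for all teams, because they let almost every team pair its opponents in almost the same way.
We show that a common pairing is unnecessary.
Let each team request arbitrary ordered two-game trips, naming no venue twice, and let the requests have nonnegative weights.
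For every fixed $\varepsilon>0$ and all sufficiently large even $n$, we construct in deterministic polynomial time a feasible tournament that realizes a $1-\varepsilon$ fraction of the total weight and all but $\varepsilon n$ requests of each team.
Consequently, when the distances satisfy the triangle inequality, TTP-2 has a polynomial-time approximation scheme and its independent lower bound is asymptotically tight, even if the distances are asymmetric and differ from team to team.
\end{abstract}

\section{Introduction}
The \emph{traveling tournament problem} (TTP) of Easton \emph{et al.}~\cite{Easton} is the standard model of travel in sports scheduling.
An even number $n\ge4$ of teams play a double round-robin tournament, so every team visits every other team once.
A tournament is \emph{feasible} for TTP-$k$ if it satisfies three constraints.
\begin{itemize}
\item \emph{Fixed-game-time}: There are $2(n-1)$ days, and every team has one game on each of them.
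\item \emph{No-repeat}: The two games of a pair of teams are not on consecutive days.
\item \emph{Bounded-by-$k$}: No team has more than $k$ home games, or more than $k$ away games, in a row.
\end{itemize}
Teams start and finish at home, and move directly from each venue to the next.
The objective is to minimize the total distance traveled.

The approximation results below assume that all teams measure distance by the same symmetric metric; see~\cite{Survey} for a survey.
The case $k=1$ is infeasible~\cite{Werra}.
For $k=3$, the ratios $2$, $5/3$ and $139/87$, each up to $O(1/n)$, were obtained in~\cite{Miyashiro,Yamaguchi,ZXX}.
For fixed $k\ge3$ the problem is APX-hard~\cite{ZXapx}.

For $k=2$ and $n\equiv0\pmod4$, Thielen and Westphal~\cite{TW} achieved the ratio $1+16/n$, which was lowered to about $1+4/n$~\cite{XiaoKou} and then to $1+3/n$~\cite{ZX3}.
For $n\equiv2\pmod4$, the successive ratios were $3/2+O(1/n)$~\cite{TW}, $1+24/n$~\cite{Imahori}, about $1+12/n$~\cite{ZX2}, and $1+5/n$~\cite{ZX3}.
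Kanaya and Takazawa~\cite{KT} obtained $1+9/n$ for this case deterministically in $O(n^3)$ time.
These ratios are measured against the \emph{independent lower bound}, the sum of the distances that the teams would travel if each could choose its own trips.

All of these algorithms for $k=2$ with ratio $1+O(1/n)$ rest on an observation of Campbell and Chen~\cite{CC}: under a common symmetric metric, one minimum weight perfect matching gives the best trips of every team.
Its edges are contracted into super-teams, and the super-teams are scheduled.
There is room for a few exceptions.
For instance, the analysis in~\cite{KT} exploits two teams that pair their opponents differently from the others.
This raises the question of how much agreement among the teams is really needed.
Can every team have a pairing of its own?

The question matters as soon as symmetry is dropped.
Orient the complete graph at random, and let an edge have length $1$ in its direction and $2$ against it.
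With high probability, every team can cover almost all its opponents by trips of length $3$.
However, each fixed pair of venues offers such a trip to only about a quarter of the teams, and the others pay at least $4$.
Hence every common pairing costs at least $5/4-o(1)$ times the lower bound.
For asymmetric distances we know of no published ratio better than $2$, which every feasible tournament achieves.

In this paper, we show that asymptotically no agreement is needed.
Each team may request any ordered two-game trips that name no venue twice, with any nonnegative weights.
For fixed $\varepsilon>0$ and large even $n$, our algorithm finds a feasible tournament that misses at most an $\varepsilon$ fraction of the weight and at most $\varepsilon n$ requests of each team (Theorem~\ref{thm:requests}).
Some loss is unavoidable, even with a common pairing~\cite{TW}.
It follows that, for large $n$, the independent lower bound can be approached within a factor $1+\varepsilon$ when each team has its own asymmetric distances satisfying the triangle inequality (Theorem~\ref{thm:ratio}).
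This gives a deterministic polynomial-time approximation scheme, or PTAS (Theorem~\ref{thm:time}).
One construction handles both residues of $n$ modulo $4$.
Its constants are very large, and it does not improve the ratios above for a common symmetric metric.

The main idea is to replace permanent super-teams by temporary ones.
Two venues that are often requested together are synchronized for a corresponding fraction of the season.
These temporary pairs are drawn by splicing the pairings of several teams, so that at any time almost every team finds enough of its own pairs on offer.
The splicing is a local version of the swap rounding of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}.
The resulting fractional schedule is rounded by R\"odl's nibble~\cite{Rodl}.
It is completed exactly with games reserved in advance, a strategy familiar from graph decomposition (see, e.g.,~\cite{KO}).

\section{Preliminaries}
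\subsection{Lower Bound}\label{sec:lb}
Let $V=\{1,\dots,n\}$ be the set of teams.
The \emph{game} $(i,j)$ is the visit of $i$ to the host $j$.
A \emph{trip} $(i;j,k)$, with $i,j,k$ distinct, consists of the games $(i,j)$ and $(i,k)$, and its \emph{link} is the ordered pair $(j,k)$.
A tournament \emph{realizes} the trip if $(i,k)$ is played on the day after $(i,j)$.
In a feasible tournament for TTP-2, team $i$ then travels from home to $j$, to $k$, and back home.
A set of \emph{requests} is a set of trips no two of which share a game.

Let team $i$ have distances $d^i_{j,k}\ge0$ with $d^i_{j,j}=0$ and $d^i_{j,l}\le d^i_{j,k}+d^i_{k,l}$.
Symmetry is not assumed.
Put $c_i(j)=d^i_{i,j}+d^i_{j,i}$ and $c_i(j,k)=d^i_{i,j}+d^i_{j,k}+d^i_{k,i}$.
The triangle inequality gives
\begin{equation}\label{eq:cost}
c_i(j,k)\le c_i(j)+c_i(k)\le 2c_i(j,k).
\end{equation}
Let $\LB_i$ be the least cost at which $i$ can visit all other teams, one or two at a time.
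Then $\LB=\sum_i\LB_i$ is the independent lower bound.

By \eqref{eq:cost} and since $n-1$ is odd, some optimal itinerary of $i$ has exactly one single visit.
It is therefore given by a minimum weight perfect matching on $V$, where $\{i,j\}$ has weight $c_i(j)$ and every other edge $\{j,k\}$ has weight $\min\{c_i(j,k),c_i(k,j)\}$.
Let $i$ request the two-game trips of this itinerary, with weights $w(i;j,k)=c_i(j,k)$.
In any feasible tournament, the travel of $i$ outside its realized requests is at most the sum of $c_i(j)$ over the remaining hosts $j$.
By \eqref{eq:cost}, team $i$ thus travels at most
\begin{equation}\label{eq:extra}
\LB_i+\text{(the weight of its unrealized requests)}.
\end{equation}

\subsection{Rounding and Switching}\label{sec:tools}
Throughout, \emph{bounded} means bounded independently of $n$ and of the input, and $o(\cdot)$ refers to $n\to\infty$, uniformly in the input.

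A \emph{coin} is a uniform random number in $[0,1]$ that is used only through comparisons with boundedly many thresholds.
Suppose that an experiment uses $O(n^2)$ independent coins, and let $k$ be a constant.
Take a prime $p$ with $n^4\le p\le2n^4$, and replace the $h$-th coin by $f(h)/p$, where $f$ is a random polynomial of degree less than $k$ over $\mathbb Z_p$~\cite{ABI}.
This \emph{small space} has $p^k$ points, and the expectation of any bounded function of at most $k$ coins changes by $O(n^{-4})$.
Computing the thresholds to precision $n^{-4}$ has the same effect.

In a hypergraph with edge weights, the \emph{load} of a vertex, or of a pair of distinct vertices, is the total weight of the edges containing it.
The next lemma is a form of the fractional nibble theorem of Kahn~\cite{Kahn}.
Since we need its locality, we include a proof in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:nibble}
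For every $\eta\in(0,1)$ there are $\gamma,C>0$ with the following property.
Let a hypergraph have edges of size between $2$ and $4$, weights $y_g\ge0$, vertex loads at most $1$, and pair loads at most $\gamma$.
Then some random matching contains each edge $g$ with probability at least $(1-\eta)y_g$, and any two edges $g,g'$ with probability at most $Cy_gy_{g'}$.
It uses at most $C$ coins per edge, and whether it contains $g$ is computed from the weights and coins of the edges within distance $C$ of $g$.
\end{lemma}

We make choices deterministically by the following instance of the method of pessimistic estimators~\cite{Raghavan}.

\begin{lemma}\label{lem:select}
Suppose that step $s$ of a process presents an explicit probability space, which may depend on earlier steps.
Each outcome has a nonnegative cost and does a damage in $[0,1]$ to each team.
The expected cost is at most $b_s$, the expected damage to each team is at most $a_s$, and the outcomes marked acceptable have probability more than $2/3$.
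Then acceptable outcomes can be selected in polynomial time so that, after every step, the total cost is at most $3\sum b_s$ and the total damage to each team is at most $\log_2n+5\sum a_s$.
\end{lemma}
\begin{proof}
Let $\Phi=\sum_{v\in V}\prod_s(1+z_s(v))$, where $z_s(v)$ is the damage to $v$ in a past step $s$.
By Markov's inequality, some acceptable outcome of the current step costs at most $3b_s$ and multiplies $\Phi$ by at most $1+3a_s\le2^{5a_s}$.
Select it.
The bound on the damage follows because $\Phi=n$ initially and $2^z\le1+z$ on $[0,1]$.
\end{proof}

The last lemma enlarges the set of games on one day while disturbing it little.

\begin{lemma}\label{lem:switch}
Let $A,H\subseteq V$ be disjoint and of equal size, let $F$ be a set of games from $A$ to $H$, and let $s\ge1$ be an integer and $\lambda>0$.
Suppose that every team of $A\cup H$ is in at least $s$ games of $F$, and that any $s$ teams of $A$ and $s$ teams of $H$ span at least $\lambda s^2$ games of $F$.
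Given a matching $D$ of games from $A$ to $H$ that is not perfect, we can compute a nonempty list of matchings of size $|D|+1$ in $D\cup F$ such that each game of $D$ is missing from at most a $2/(\lambda s)$ fraction of the list.
\end{lemma}
\begin{proof}
If a game of $F$ joins two unmatched teams, add it.
Otherwise fix unmatched teams $a\in A$ and $h\in H$.
Choose a set $I$ of $s$ teams whose hosts in $D$ are $F$-neighbors of $a$, and a set $J$ of $s$ teams whose visitors in $D$ are $F$-neighbors of $h$.
For each $(i,j)\in F\cap(I\times J)$, let $(i,j')$ and $(i',j)$ be the games of $D$ at $i$ and $j$.
If they are distinct, replace them by $(a,j')$, $(i,j)$ and $(i',h)$.
If they coincide, replace this game by $(a,j)$ and $(i,h)$.
There are at least $\lambda s^2$ choices of $(i,j)$, and at most $2s$ of them remove a given game.
\end{proof}

\section{Our Algorithm}
The input is a set $\T$ of requests with nonnegative rational weights of total $w(\T)$.
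Let $M_i$ be the set of links requested by $i$.
These links are vertex-disjoint, so $M_i$ is a matching.
Let $x^*_e=|\{i:e\in M_i\}|/n$.
Fix a rational $\varepsilon\in(0,1]$ and put
\[
\rho=\frac{\varepsilon}{20},\qquad \sigma=\frac{\rho^4}{10^4},\qquad \delta=\frac{\sigma^6}{3000},\qquad \kappa=1-\sigma-\frac\rho2.
\]
Let $W=P^2$, where $P$ is a large integer, depending only on $\varepsilon$, that is chosen in Section~\ref{sec:plan}.
We assume that $n$ is large in terms of all these constants.

\subsection{Preparing the Trips}\label{sec:prep}
\paragraph{Reserved games:}
Split $V$ into two \emph{sides} $X,Y$ of size $n/2$.
Fix $A_0\subseteq V$ with $|A_0|=n/2$ and $|A_0\cap X|=\lfloor n/4\rfloor$.
The set $A_0$ cuts each side into two \emph{quarters}.

For each pair of teams, toss one coin that reserves at most one of its two games.
Each of the two games goes into a set $R_1$ with probability $\sigma$.
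If the teams are on opposite sides, each goes instead into a set $R_2$ with probability $\rho$.
Drop every request with probability $2\rho$, using a coin of its own, and also drop every request containing a reserved game.
We need the following properties.
\begin{itemize}
\item[(R1)] Each team has $\sigma n+o(n)$ away games and $\sigma n+o(n)$ home games in $R_1$.
Against each quarter of the other side, it has $\rho n/4+o(n)$ away games and $\rho n/4+o(n)$ home games in $R_2$.
\item[(R2)] For all disjoint $I,J\subseteq V$, there are $\sigma|I||J|+o(n^2)$ games of $R_1$ from $I$ to $J$.
If $I$ and $J$ lie on opposite sides, there are $\rho|I||J|+o(n^2)$ such games of $R_2$.
\item[(R3)] Each team keeps at most $(1/2-\rho)n+o(n)$ requests and loses at most $2\rho n$.
Each link $e$ belongs to at most $\kappa nx^*_e+o(n)$ kept requests.
\item[(R4)] The dropped requests have weight at most $10\rho\,w(\T)$.
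\end{itemize}
Properties (R1) and (R3) follow if $O(n^2)$ sums, each of at most $n$ independent indicators, are within $n^{7/8}$ of their means.
Each sum has eighth central moment $O(n^4)$, so this holds with probability $1-O(1/n)$.

For (R2), let $U$ be the adjacency matrix of $R_1$, or of $R_2$, minus its expectation.
In the expansion of $\operatorname{tr}((UU^{\mathsf T})^2)$, terms with four distinct indices have mean zero.
Thus the trace has mean $O(n^3)$ and is at most $n^{7/2}$ with probability $1-o(1)$.
In that case $\|U\|\le n^{7/8}$, which implies (R2).

Finally, a request is dropped with probability at most $5\rho$, so (R4) holds with probability at least $1/2$.
All these estimates remain valid in a small space.
We search that space for an outcome satisfying the bounds on the sums, the traces and the weight.

\paragraph{New trips:}
Call a game an \emph{orphan} if it is neither reserved nor in a kept request.
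By (R1) and (R3), each team is the visitor of at least $\rho n$ orphans.
The teams, one after another, pair these orphans into new trips of weight zero.
A link is \emph{full} once at least $\sqrt n$ new trips use it.
A host is \emph{late} if earlier teams have left at least $n^{3/4}$ of its orphans unpaired.
The current team pairs its orphans greedily, avoiding full links and starting with the orphans at late hosts.

Each host is in at most $\sqrt n$ full links, so any orphan can be paired while more than $\sqrt n$ others remain.
Each team therefore leaves at most $\sqrt n+1$ orphans, and there are never more than $2n^{3/4}$ late hosts.
Hence all orphans at late hosts are paired, and no host is left with more than $n^{3/4}+1$ orphans.

Let $\T'$ consist of the kept requests and the new trips.
In $\T'$, every team makes $\kappa n/2+o(n)$ trips and hosts $\kappa n+o(n)$ trips, and each link $e$ is used at most $\kappa nx^*_e+o(n)$ times.

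\paragraph{Classes:}
We partition $\T'$ into $B=\lfloor\kappa n/(2W)\rfloor$ \emph{classes} so that, in every class,
\begin{equation}\label{eq:class}
\begin{gathered}
\text{each team makes at most $W+9$ trips and hosts at most $2W+9$ trips,}\\
\text{and each link $e$ is used by at most $2Wx^*_e+9$ trips.}
\end{gathered}
\end{equation}
This is done by Beck--Fiala rounding~\cite{BF,DS}.
Start by assigning every trip to every class with value $1/B$.
Keep the total value of each trip equal to $1$, and keep each count in \eqref{eq:class} fixed while it involves more than eight fractional variables.
Each variable occurs in four counts.
So if $f>0$ variables are fractional, they are subject to at most $f/2+4f/9<f$ equations, and we can move within these equations until one more variable becomes $0$ or $1$.
Each count rises by at most $8$, which gives \eqref{eq:class}.

\subsection{Planning One Class}\label{sec:plan}
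A \emph{plan} for a class $\C$ declares each team to be at home or away on each of $4W$ consecutive days.
It also places some trips of $\C$, each on two consecutive days in the right order.
The placed games agree with the declarations, and no team has two games on one day.
We further require the following.
\begin{itemize}
\item[(P1)] Half of the teams are at home on each day.
Every team is at home on $2W$ days and never has the same status on three consecutive days.
Its status changes between the first two days and between the last two days.
\item[(P2)] No game is placed on the first or last day, and no pair meets on consecutive days.
\item[(P3)] On each day, every team is in at least $\sigma n/3$ games of $R_1$ that lead from an away team to a home team.
\end{itemize}

\begin{lemma}\label{lem:plan}
For each class $\C$ we can construct, in polynomial time, a probability space whose outcome is a plan with probability $1-o(1)$, and in which each trip of $\C$ is placed with probability at least $1-\delta$.
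\end{lemma}

The rest of this subsection proves the lemma.
We first use independent coins.
Put $\eta=\delta/10$, and take $\gamma,C$ from Lemma~\ref{lem:nibble}.
The constants in $O(1/P)$ and $O(1/W)$ below do not depend on $P$.

\paragraph{Heavy and light links:}
Let $x_e$ be the number of trips of $\C$ with link $e$, divided by $2W$.
Fix constants $1=\theta_0>\theta_1>\dots>\theta_{\lceil1/\eta\rceil}>0$, each small in terms of $\eta$ and its predecessor, as specified in \eqref{eq:theta} below.
Choose a consecutive pair $\theta>\theta'$ of them uniformly at random.
A link is \emph{heavy} if $x_e\ge\theta$ and \emph{light} if $x_e<\theta'$.
Trips whose link is neither are discarded, which happens to a given trip with probability at most $\eta$.
From now on $\theta$ and $\theta'$ are fixed.
By \eqref{eq:class}, the heavy links form a graph of maximum degree at most $2/\theta$.

Divide the $4W$ days into $P$ \emph{epochs} of $4P$ days.
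The next two paragraphs are carried out independently for each epoch.

\paragraph{Temporary super-teams:}
Let $r=\lceil16/(\eta\theta)^2\rceil$ and $\xi=\eta/(4r)$, and choose $\ell$ with $(\ell+1)(1-\xi)^{\ell+1}\le\xi$.
Draw a \emph{sample} of $r$ independent uniform teams $i_1,\dots,i_r$.
Start with $N=\emptyset$.
For $h=1,\dots,r$, let $N'$ be the set of heavy links in $M_{i_h}$, and update $N$ as follows.
\begin{enumerate}
\item Delete each link of $N\cup N'$ with probability $\xi$.
\item Delete every remaining component with more than $\ell$ links.
\item In each component left, keep the links of $N'$ with probability $1/h$, and otherwise keep those of $N$.
Use a coin attached to the lexicographically first link of the component.
\end{enumerate}
The result is again a matching.
The components of $N\cup N'$ are paths and cycles, so a link lies in at most $\ell+1$ connected sets of $\ell+1$ links.
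It therefore survives the first two steps with probability at least $1-2\xi$.

Let $\hat x_e$ be the fraction of indices $h$ with $e\in M_{i_h}$.
By induction on $h$, given the sample, a heavy link $e$ is in the resulting matching with probability
\[
p_e\ge(1-2\xi)^r\hat x_e\ge(1-\eta/2)\hat x_e.
\]
Next keep each $e\in N$ only with probability $\min\{1,x_e/p_e\}$.
Finally, put each team into a set $Z$ with probability $\eta$, and delete from $N$ all links that meet $Z$.
We have $\E|\hat x_e-x^*_e|\le r^{-1/2}\le\eta\theta/4$ and $x_e\le x^*_e+5/W$.
For large $P$ this gives $\E\min\{\hat x_e,x_e\}\ge(1-\eta/2)x_e$.
Hence every heavy link satisfies
\begin{equation}\label{eq:marg}
\Pr[e\in N\mid\text{sample}]\le x_e,\qquad \Pr[e\in N]\ge(1-3\eta)x_e.
\end{equation}
A team is \emph{free} if $N$ does not cover it.
Let $f_j$ be the probability that $j$ is free, given the sample.
Then
\begin{equation}\label{eq:free}
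f_j\ge\eta,\qquad f_j\ge1-\sum_{e\ni j,\ e\text{ heavy}}x_e.
\end{equation}

\paragraph{Phases:}
Give every free team, and the first team $j$ of every link $(j,k)\in N$, an independent uniform \emph{phase} $\varphi(j)\in\mathbb Z_4$.
For $(j,k)\in N$ put $\varphi(k)=\varphi(j)+1$.
Team $v$ is at home on the days $t\equiv\varphi(v),\varphi(v)+1\pmod4$, and away on the others.
Thus, for $(j,k)\in N$, team $j$ is at home on day $t$ exactly when $k$ is at home on day $t+1$.
Given $N$ and $Z$, teams no two of which form a link of $N$ have independent uniform phases.

The \emph{state} of a team consists of its link in $N$ (if any), its membership in $Z$, and its phase.
Given the sample, the state depends only on coins within some distance $R$ of the team in the undirected graph of heavy links, where $R$ depends only on $r$ and $\ell$.
Call two teams \emph{close} if their distance in this graph is at most $2R$.
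Each team is close to at most $K$ teams, itself included, where $K$ depends only on $\eta$ and $\theta$.
Given the sample, the states of two sets of teams are independent if no team of one set is close to a team of the other.

\paragraph{A fractional schedule:}
For a trip $\tau=(i;j,k)$ with link $e$, the following table defines when $\tau$ is \emph{open} in an epoch, and a factor $\beta_\tau$.
\begin{center}
\begin{tabular}{|l|l|c|}\hline
Link $e=(j,k)$ & $\tau$ is open if & $\beta_\tau$\\\hline
heavy & $e\in N$ & $2/x_e$\\
light, $j$ and $k$ not close & $j$ and $k$ are free & $4/(f_jf_k)$\\
light, $j$ and $k$ close & $j,k\in Z$ & $4/\eta^2$\\\hline
\end{tabular}
\end{center}
All factors are at most $G=\max\{2/\theta,4/\eta^2\}$.
A \emph{placement} is a pair $(\tau,t)$, where $t$ is one of the days $2,\dots,4P-2$ of an epoch.
Put $y_{\tau,t}=\beta_\tau/W$ if $\tau$ is open, $i$ is away on days $t$ and $t+1$, $j$ is at home on day $t$, and $k$ is at home on day $t+1$.
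Otherwise put $y_{\tau,t}=0$.

For an open trip, the conditions on the days hold with probability $1/8$ if the link is heavy, and $1/16$ if it is light.
So $\E y_{\tau,t}$ equals $\Pr[e\in N]/(4Wx_e)$ in the first case and $1/(4W)$ in the second.
By \eqref{eq:marg},
\begin{equation}\label{eq:mass}
1-3\eta-O(1/P)\le\E\sum_t y_{\tau,t}\le1,
\end{equation}
where the sum runs over all epochs.

Form a hypergraph whose vertices are the trips and the \emph{slots} $(v,t)$, for teams $v$ and days $t$.
The placement $(\tau,t)$ gives an edge of weight $y_{\tau,t}$, namely
\[
\{\tau,(i,t),(j,t)\}\ \text{ if $e$ is heavy},\qquad \{\tau,(i,t),(j,t),(k,t+1)\}\ \text{ if $e$ is light}.
\]
A matching of edges of positive weight gives no team two games on one day.
Indeed, in an epoch, the trips of a visitor start on distinct days that are congruent modulo $4$.
Every visit to a free host uses a slot of that host.
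The teams of a link $(j,k)\in N$ host only trips with this link, so the slot $(j,t)$ also protects day $t+1$ of $k$.

Among the edges of positive weight, a trip and a slot determine the placement, and so do a visitor's slot and a host's slot.
Two hosts' slots determine the day and a light link.
Hence all pair loads are at most $\max\{G/W,2G\theta'\}$.

\paragraph{Vertex loads:}
We show that a vertex is rarely \emph{overloaded}, that is, has load more than $1+\eta$.
The load of a trip is a sum of $P$ independent terms, one per epoch, each at most $4G/P$.
It has mean at most $1$ and variance $O(1/P)$.

For slots, condition on the sample.
In each of the three situations in which a slot can have positive load, we bound the load by a sum that is defined whether or not that situation occurs.
We do not condition on the situation.

\emph{(A) Team $i$ is away on day $t$.}
The load of $(i,t)$ is at most
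\[
\sum_{\tau=(i;j,k)}\frac{\beta_\tau}{W}\,\mathbf 1[\text{$\tau$ is open, $j$ is at home on day $t$, $k$ is at home on day $t+1$}].
\]
There are at most $W+9$ terms, each of mean at most $1/W$.
Each term depends on the states of its two hosts, and different terms have different hosts.
So each is independent of all but $2K$ terms, and the variance is $O(1/W)$.

\emph{(B) Team $j$ is at home on day $t$, and $e=(j,k)\in N$.}
The load of $(j,t)$ is at most
\[
\sum_{\tau=(i;j,k)}\frac{2}{x_eW}\,\mathbf 1[\varphi(i)\equiv t-2].
\]
There are $2Wx_e$ terms with distinct visitors, so the mean is $1$ and the variance is $O(1/W)$.
At most $2/\theta$ links $e$ have to be considered for this slot.

\emph{(C) Team $j$ is free and at home on day $t$.}
Only light links contribute.
Those joining $j$ to a close team carry at most $4KW\theta'$ trips, which contribute at most $4KG\theta'$.
Any other trip $(i;j,k)$ contributes at most
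\[
\frac4{f_jf_kW}\,\mathbf 1[\text{$k$ is free, $k$ is at home on day $t+1$, $\varphi(i)\equiv t-2$}].
\]
For a trip $(i;k,j)$ the same holds with $t-1$ and $t-3$ in place of $t+1$ and $t-2$.
Each indicator has mean $f_k/8$, so each term has mean $1/(2Wf_j)$.
By \eqref{eq:class} and \eqref{eq:free} there are at most $2Wf_j+9\le3W$ terms, and their sum has mean at most $1+O(1/W)$.
Each term depends on the states of $i$ and $k$.
A team plays the role of $i$ in at most one term, and the role of $k$ in at most $4W\theta'$ terms.
Hence the variance is at most
\[
3W\cdot2K(1+4W\theta')\cdot G^2/W^2=24KG^2\theta'+O(1/W).
\]

The constants $K$, $G$ and $\gamma$ do not depend on $\theta'$.
We can therefore define the sequence of thresholds so that each consecutive pair satisfies
\begin{equation}\label{eq:theta}
2G\theta'\le\gamma,\qquad 4KG\theta'\le\frac\eta3,\qquad \frac{24KG^2\theta'}{(\eta/3)^2}\le\frac{\eta}{32G}.
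\end{equation}
We then take $P$ large enough for all these pairs.
All pair loads are now at most $\gamma$, and by Chebyshev's inequality each vertex is overloaded with probability at most $\eta/(16G)$.

\paragraph{Rounding:}
Give weight zero to every edge that contains an overloaded vertex.
For each trip this lowers the expectation in \eqref{eq:mass} by at most $4W\cdot(G/W)\cdot4\eta/(16G)=\eta$.
Divide all weights by $1+\eta$, apply Lemma~\ref{lem:nibble}, and place trips according to the matching.

Cancel every placed trip that has a game on a day adjacent to its return game.
The return games of a trip lie in at most two other trips.
There are $O(W)$ pairs of placements that could cause such a repeat, and each occurs with probability at most $CG^2/W^2$.
So a given trip is canceled with probability $O(1/W)$.
Including the choice of thresholds, each trip is now placed with probability at least $1-7\eta-O(1/P)\ge1-8\eta$.

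\paragraph{Balancing:}
Let $S$ be $V$, or the set of out-neighbors or of in-neighbors of a team in $R_1$.
Given $N$, the number of teams of $S$ with a given phase has mean $|S|/4$ and fourth central moment $O(n^2)$.
With probability $1-o(1)$, all these $O(n)$ numbers, over all epochs, are within $n^{7/8}$ of their means.
If they are not, we declare failure and place nothing.

Otherwise, in each epoch, we move $O(n^{7/8})$ teams to other phases so that phases $0$ and $2$ have $\lfloor n/4\rfloor$ teams each, and phases $1$ and $3$ have $\lceil n/4\rceil$ each.
The teams leaving a phase are consecutive in its cyclic order by index, starting from a uniformly random member.
Cancel all trips of the epoch that involve a moved team.
This affects a given trip with probability $o(1)$.
Now exactly half of the teams are at home on each day, and each set $S$ has $|S|/2+o(n)$ teams at home.

Finally, reset the status of each team on the first day of each epoch to be opposite to that on the second day.
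Likewise, reset its status on the last day to be opposite to that on the day before.
No game is placed on the days that are reset, and the $4P-4$ middle days form whole periods.
Hence (P1) and (P2) hold, and (P3) follows from (R1).
Each trip is placed with probability at least $1-8\eta-o(1)$.

\paragraph{The size of the space:}
The thresholds, the $rP$ sampled teams and the at most $4P$ starting members have polynomially many possibilities.
All other choices use $O(n)$ coins.
Fix the thresholds and the samples, and join two teams if they occur in a common trip of $\C$.
By \eqref{eq:class} this graph has bounded degree.
Every operation before balancing looks only at a bounded neighborhood in it.
In particular, $p_e$ and $f_j$ can be computed exactly by enumeration.

Whether a trip is in place before balancing thus depends on boundedly many coins, and so does each term of the fourth moments above.
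Passing to a small space therefore keeps the failure probability $o(1)$ and the probability of placing each trip at least $1-8\eta-o(1)\ge1-\delta$.
This proves Lemma~\ref{lem:plan}.

\subsection{Completing the Tournament}\label{sec:complete}
\paragraph{Choosing the plans:}
Apply Lemma~\ref{lem:select} with one step for each class, using the spaces of Lemma~\ref{lem:plan}.
An outcome is acceptable if it is a plan.
Its cost is the weight of the unplaced trips.
The damage to a team is the number of its unplaced games in the class, divided by $5W$; this is at most $1$ and has mean at most $\delta$.

Concatenate the selected plans.
They fill $T=4WB=2\kappa n-O(1)$ days, and the unplaced trips have weight at most $3\delta\,w(\T)$.
Each team has $2\kappa n+o(n)$ games in $\T'$, of which at most $5W(\log_2n+5\delta B)$ are unplaced.
Hence each team is without a game on at most $13\delta n$ of the $T$ days.

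\paragraph{Filling the first $T$ days:}
We turn these days into perfect matchings in chronological order, keeping the home and away sets.
We maintain the invariant that every team has played at most $\sigma^4n/5$ games of $R_1$.

On the current day, let $F$ consist of the unplayed games of $R_1$ from away teams to home teams whose two teams do not meet on the preceding or the following day.
By (P3) and the invariant, every team is in at least $s=\lceil\sigma n/4\rceil$ games of $F$.
By (R2), any $m\ge\sigma^3n$ away teams and $m$ home teams span at least
\[
\sigma m^2-o(n^2)-m(\sigma^4n/5+2)\ge\sigma m^2/2
\]
games of $F$.
First add games of $F$ between unmatched teams as long as possible.
Fewer than $\sigma^3n$ away teams then remain unmatched.
Match them by repeated use of Lemma~\ref{lem:switch} with $\lambda=\sigma/2$.
In each such \emph{switch}, a uniform choice from the list removes a given game with probability at most $a=16/(\sigma^2n)$.

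We select the switches of all days by a second application of Lemma~\ref{lem:select}, with all outcomes acceptable.
Removing a planned game does damage $1$ to its two teams and costs the weight of its trip.
There are at most $7\delta n^2$ switches in all, since each reduces the number of unmatched teams on its day by two.
A team plays a game of $R_1$ only on a day when it had no planned game or lost it.
The number of such days is at most
\[
13\delta n+\log_2n+5\cdot7\delta n^2\cdot a\le600\,\delta n/\sigma^2=\sigma^4n/5,
\]
so the invariant persists.

Each day has at most $\sigma^3n$ switches, and each trip has games on two days.
Hence the trips broken by switches have weight at most
\begin{equation}\label{eq:switchloss}
3\cdot\sigma^3n\cdot a\cdot2w(\T)=96\sigma\,w(\T).
\end{equation}

\paragraph{Playing the leftover games:}
Each team has now played $T/2$ home games and $T/2$ away games, and $R_2$ is untouched.
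Let $L$ be the set of unplayed games outside $R_2$.
Every team has $(2\sigma+\rho)n+O(1)$ unplayed games, so by (R1) it is in at most $3\sigma n$ games of $L$.
All teams have equally many unplayed games, and $|X|=|Y|$.
Hence $L$ has as many games inside $X$ as inside $Y$.

Pair each game of $L$ inside $X$ with one inside $Y$ to form a \emph{unit}, and let every other game of $L$ be a unit by itself.
There are at most $3\sigma n^2/2$ units, and each shares a team with at most $12\sigma n$ others.
Put $\mu=\sqrt\sigma=\rho^2/100$.
Distribute the units greedily into $\lfloor2\mu n\rfloor$ \emph{groups}, each consisting of at most $\lfloor\mu n\rfloor$ disjoint units.
This is possible because at most $12\sigma n+1.6\mu n$ groups are unavailable to any unit.
Add an empty group at the front.

Each group receives two new days, and its games are put on the first of them.
Choose a set $A$ of $n/2$ teams that contains the visitors of the group and none of its hosts.
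We obtain it from $A_0$ by changes at the at most $4\mu n$ teams of the group and at most $4\mu n$ other teams.
The teams of $A$ are away on the first day and at home on the second, and the other teams do the opposite.

On each of these days, the teams still without a game are half in $X$ and half in $Y$, and half of them are away.
Among them, therefore, the away teams of either side are as many as the home teams of the other side.
We match these two pairs of sets, day by day, using unplayed games of $R_2$ whose teams do not meet on an adjacent day.

To see that this is possible, note that each of the four sets contains all but $8\mu n$ teams of a quarter, and that no team uses more than $5\mu n$ games in this stage.
By (R1), each team has at least $\rho n/4-13\mu n-o(n)\ge s'$ usable games, where $s'=\lceil\rho n/8\rceil$.
By (R2), any $s'$ teams from each of two sets to be matched span at least $\rho s'^2-o(n^2)-s'(5\mu n+2)\ge\rho s'^2/2$ usable games.
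Repeated use of Lemma~\ref{lem:switch}, starting from the empty matching, gives the perfect matchings.

\paragraph{The last days:}
All remaining games are in $R_2$.
For some $h$, every team has exactly $h$ away games and $h$ home games left.
Thus the games from $X$ to $Y$ form an $h$-regular bipartite graph, and so do those from $Y$ to $X$.
By K\H{o}nig's theorem each graph splits into $h$ perfect matchings.
We play matchings from the two graphs alternately.

\paragraph{Feasibility:}
Every day is a perfect matching and every game is played once, so there are $2(n-1)$ days.
The season consists of the blocks of $4W$ days, which satisfy (P1), followed by blocks of two days in which each team is once at home and once away.
Each block begins and ends with a change of status for every team, so bounded-by-$2$ holds.
Planned games cause no repeat, by (P2).
The games of $R_1$, and the games of $R_2$ on the days of the groups, were chosen to avoid the pairs meeting on adjacent days.
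A day containing a game of $L$ is adjacent only to days of the groups that consist of games of $R_2$.
The last days and the day before them use only $R_2$, which contains at most one game of each pair.
Hence no-repeat holds.

\subsection{Analyzing the Approximation Ratio}
A request is realized unless it was dropped, was not placed, or was broken by a switch.
By (R4), the choice of the plans and \eqref{eq:switchloss}, the unrealized requests have weight at most
\[
(10\rho+3\delta+96\sigma)\,w(\T)\le\varepsilon\,w(\T).
\]
A kept request that is not realized has a game in $L$.
So, by (R3), each team has at most $2\rho n+3\sigma n\le\varepsilon n$ unrealized requests.
We have proved our main theorem.

\begin{theorem}\label{thm:requests}
For every $\varepsilon>0$ there is $n_0$ with the following property.
Let $n\ge n_0$ be even, and let $\T$ be any set of two-game trips, no two sharing a game, with nonnegative weights.
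Then our algorithm returns a feasible tournament for TTP-2 in which the unrealized trips of $\T$ have weight at most $\varepsilon\,w(\T)$, and at most $\varepsilon n$ of them belong to any one visiting team.
\end{theorem}

Now take the requests and weights of Section~\ref{sec:lb}.
Their total weight is at most $\LB$, so by \eqref{eq:extra} the total travel is at most $(1+\varepsilon)\LB$.

The loss can also be shared fairly.
Run the algorithm $m=\lceil2\varepsilon^{-2}\ln n\rceil$ times on these requests, giving a request the weight $(1+\varepsilon)^u$ if it was unrealized in $u$ earlier runs.
Each run multiplies the total weight by at most $1+\varepsilon^2$.
At the end, every request satisfies $(1+\varepsilon)^u\le n^2e^{\varepsilon^2m}\le e^{2\varepsilon^2m}$, and hence $u\le4\varepsilon m$.
By \eqref{eq:extra}, with its original weights, the average travel of team $i$ over the $m$ tournaments is at most $(1+4\varepsilon)\LB_i$.
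Rescaling $\varepsilon$ gives the following.

\begin{theorem}\label{thm:ratio}
Let each team have its own nonnegative, possibly asymmetric distances satisfying the triangle inequality.
For every $\varepsilon>0$ and all even $n\ge n_0(\varepsilon)$, our algorithm returns a feasible tournament for TTP-2 of total travel at most $(1+\varepsilon)\LB$.
It also yields a lottery over $O(\varepsilon^{-2}\log n)$ feasible tournaments in which every team $i$ has expected travel at most $(1+\varepsilon)\LB_i$.
\end{theorem}

\subsection{Analyzing the Time Complexity}
Let $\varepsilon$ be fixed and the input rational.
The optimal itineraries require $n$ minimum weight perfect matchings, and thus $O(n^4)$ arithmetic operations~\cite{Lawler}.
Section~\ref{sec:prep} searches one small space, pairs games greedily, and solves polynomially many linear systems.
For each of the $O(n)$ classes we enumerate a space of polynomial size.
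Section~\ref{sec:complete} uses Lemma~\ref{lem:switch} $O(n^2)$ times, with lists of length at most $n^2$, and then computes $O(n)$ bipartite matchings.
Every choice is deterministic, and the total time is polynomial, with an exponent depending on $\varepsilon$.
For $n<n_0(\varepsilon)$ there are boundedly many tournaments, and we find an optimal one by enumeration.

\begin{theorem}\label{thm:time}
For fixed $\varepsilon$ and rational input, the algorithms of Theorems~\ref{thm:requests} and~\ref{thm:ratio} run in deterministic polynomial time.
In particular, TTP-2 with asymmetric, team-dependent distances satisfying the triangle inequality has a deterministic PTAS.
\end{theorem}

\section{Conclusion}
In a large league, any choice of two-game itineraries can be honored almost completely, with no extra days and no relaxed constraint.
The approximation scheme for TTP-2 therefore does not depend on symmetry, or on the teams sharing a matching.
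Distances enter our proof only through \eqref{eq:cost}, so the scheme applies to any trip costs that satisfy these two inequalities.

Two questions remain.
The first is the rate of convergence.
Our loss tends to zero very slowly, and we do not know whether the ratio $1+O(1/n)$ can be reached for asymmetric distances.
The second is whether a single tournament, in place of the lottery of Theorem~\ref{thm:ratio}, can keep every team within a factor $1+\varepsilon$ of its own optimum in this general setting.

\appendix
\section{Proof of Lemma~\ref{lem:nibble}}\label{sec:app}
In this appendix $o(1)$ refers to $\gamma\to0$, uniformly over the hypergraphs.
Let $y(v)$ be the load of $v$, and note that $y_g\le\gamma$ for every edge $g$.
Put $q=\eta/4$, $\alpha=q^5/4$ and $b=\lfloor(1-q)/\alpha\rfloor$.
Define
\[
q_v(0)=1,\qquad q_v(a+1)=q_v(a)\exp\bigl(-\alpha y(v)/q_v(a)\bigr).
\]
Since $q_v(a+1)\ge q_v(a)-\alpha$, we have $q_v(a)\ge q$ for $a\le b$.

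Initially all vertices are \emph{alive}.
In round $a=0,\dots,b-1$, \emph{activate} each edge $g$ independently with probability
\[
\pi_g=\frac{\alpha y_g}{\prod_{v\in g}q_v(a)}\le\frac{\alpha y_g}{q^4}.
\]
An activated edge \emph{fires} if all its vertices were alive at the start of the round, and these vertices then die.
An edge that fires is \emph{chosen} if it meets no other edge activated in that round.
The chosen edges form a matching, which is computed locally as claimed.
Two given edges are both activated at some time with probability at most $q^{-8}y_gy_{g'}$.

We claim that, for each fixed $a\le b$ and $k$, every set $S$ of at most $k$ vertices satisfies
\begin{equation}\label{eq:alive}
\Pr[\text{all of $S$ is alive at the start of round $a$}]=\prod_{v\in S}q_v(a)+o(1).
\end{equation}
This is clear for $a=0$.
Assume it for $a$ and all $k$, and write $q_v=q_v(a)$.
Let $\mathcal A$ be the set of edges that meet $S$ and are activated in round $a$.
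It is independent of the earlier rounds, and its expected size is $O(1)$.
By the bound on pair loads, the expected number of edges of $\mathcal A$ meeting $S$ more than once is $O(\gamma)$.
So is the expected number of pairs in $\mathcal A$ that share a vertex outside $S$.

Fix $m$, and condition on a value of $\mathcal A$ with at most $m$ edges in which neither of these occurs.
The set $S$ and the edges of $\mathcal A$ cover at most $k+3m$ vertices.
By the induction hypothesis and inclusion--exclusion, the joint law of their being alive is within $o(1)$ of that of independent events with probabilities $q_v$.
Therefore $S$ is alive after the round with conditional probability
\[
\prod_{v\in S}q_v\prod_{g\in\mathcal A}\Bigl(1-\prod_{u\in g\setminus S}q_u\Bigr)+o(1).
\]
The other values of $\mathcal A$ have probability $O(1/m)+O(\gamma)$, and $m$ is arbitrary.
Averaging over $\mathcal A$ thus gives
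\[
\prod_{v\in S}q_v\prod_{g:\,g\cap S\ne\emptyset}\Bigl(1-\frac{\alpha y_g}{\prod_{v\in g\cap S}q_v}\Bigr)+o(1)
=\prod_{v\in S}q_v\exp\bigl(-\alpha y(v)/q_v\bigr)+o(1).
\]
Here we used that $y_g\le\gamma$ and that the edges meeting $S$ more than once have total weight $O(\gamma)$.
This proves \eqref{eq:alive}.

Apply \eqref{eq:alive} with $S=g$.
In each round, $g$ is chosen with probability at least $\alpha y_g(1-o(1))(1-4\alpha/q^4)$, and it is chosen in at most one round.
Hence it is chosen with probability at least
\[
(1-q-\alpha)(1-q)(1-o(1))\,y_g\ge(1-\eta)y_g
\]
when $\gamma$ is small enough.\qed

\end{document}
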